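# Uncertainty quantification for FISTA can fail after logarithmically many iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how long the risk estimate of Bellec and Tan (2024) for iterative algorithms remains valid in Gaussian linear models with $p\asymp n$. After $T$ iterations their error bound is $C(T)/\sqrt n$, with $C(T)$ growing faster than exponentially, while their simulations suggest that long runs are safe. We show that long runs are not always safe for FISTA applied to the Lasso. We construct sparse problems, with population condition number arbitrarily close to one, in which the estimate exceeds any given power of $n$ after $O(\log n)$ iterations. This happens with probability tending to one, although the iterates have settled and their risk is bounded. The associated confidence intervals lose coverage, and the early stopping rule can miss the best risk by a constant. Two upper bounds complete the picture. The best constant $C(T)$ is $e^{\Theta(T)}$. When $p/n$ stays below one, the dependence on $T$ disappears if either the momentum or the thresholding is removed from FISTA.

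**Keywords:** risk estimate, Lasso, acceleration, early stopping, lower bound.

## 1. Introduction

We observe $(X,y)$ from the linear model
$$y=Xb^*+\varepsilon ,$$
where $X\in\mathbb R^{n\times p}$ has independent $N(0,\Sigma)$ rows and $\varepsilon\sim N(0,\sigma^2I_n)$ is independent of $X$. Penalized estimates of $b^*$ are computed by iterations, and the statistician uses an iterate $\hat b^t$. Its prediction risk is
$$r_t=\sigma^2+\|\Sigma^{1/2}(\hat b^t-b^*)\|^2 .$$

### 1.1. Iterative algorithms

Write $F_t=y-X\hat b^t$ and $v^t=X^\top F_t/n$. Bellec and Tan (2024), cited below as [BT], study recursions
$$\hat b^1=0,\qquad \hat b^t=g_t(\hat b^{t-1},\dots,\hat b^1,v^{t-1},\dots,v^1)\tag{1.1}$$
with Lipschitz maps $g_t$. Their four convex examples start from $x^1=\hat b^1=0$ and take the form
$$x^{t+1}=\operatorname{prox}_{\rho/L}(\hat b^t+v^t/L),\qquad \hat b^{t+1}=x^{t+1}+\beta_t(x^{t+1}-x^t).\tag{1.2}$$
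With $\beta_t=0$, this is gradient descent (GD) for $\rho=0$ and ISTA for $\rho=\lambda\|\cdot\|_1$. The accelerated versions, AGD and FISTA (Beck and Teboulle, 2009), use
$$\beta_t=\frac{a_t-1}{a_{t+1}},\qquad a_1=1,\qquad a_{t+1}=\frac{1+\sqrt{1+4a_t^2}}2 .\tag{1.3}$$
These weights satisfy $\beta_1=0$, $0<\beta_t<1$ for $t\ge2$, and $\beta_t\to1$.

### 1.2. Long trajectories

Theorem 2.1 of [BT] gives an estimate $\hat r_t$, computable without knowing $\Sigma$ or $\sigma$, such that
$$\mathbb E|\hat r_t-r_t|\le C(\zeta,T,\gamma,\kappa)\operatorname{var}(y_1)/\sqrt n,\qquad t\le T.\tag{1.4}$$
Here $\zeta$, $\gamma$ and $\kappa$ bound the Lipschitz constants, the ratio $p/n$ and the condition number of $\Sigma$. The constant in their proof grows faster than exponentially in $T$. Their experiments, including those with FISTA, show accurate estimates for $T\gg\log n$. Improving the dependence on $T$ is the first problem raised in their discussion.

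One might expect any obstruction to come from exotic maps $g_t$, and not from a convergent method on a strongly convex problem.

### 1.3. Contributions

We address two questions.

- **(Q1)** What is the best dependence on $T$ in (1.4)?
- **(Q2)** Can it be improved for the algorithms (1.2)?

The answers are as follows.

i) For FISTA on a well-conditioned Lasso problem, $\hat r_T$ can diverge in probability at $T\asymp\log n$, and the confidence intervals of [BT] fail with it (Theorem 2.1).

ii) The early stopping rule of [BT] can select an iterate with excess risk $1/4$ when another iterate has vanishing excess risk (Corollary 2.2).

iii) For $T\le n$, the constant in (1.4) can be taken to be $C^T$. FISTA therefore attains the worst order of growth in the whole class (1.1) (Theorem 2.3(i) and Corollary 2.4).

iv) If $\gamma<1$, then GD, AGD and ISTA admit a bound free of $T$, for the same models and step sizes (Theorem 2.3(ii)).

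### 1.4. Related literature

The method of [BT] was extended to proximal SGD and to primal–dual algorithms by Tan and Bellec (2024, 2026), again with constants depending on the horizon. Other risk estimates along trajectories are studied by Luo, Ren and Barber (2023), Patil, Wu and Tibshirani (2024) and Han and Xu (2024). Reeves (2025) proves bounds with exponential dependence on $T$, and discusses their tightness, for the different problem of approximating Lipschitz iterations by their state evolution.

The closest precedent for our example is Attia and Koren (2021). They design a smooth convex function around two nearby trajectories of Nesterov's method so that these separate exponentially fast. We borrow their amplification mechanism, in which free momentum steps alternate with steps that erase a perturbation. Bolte, Pauwels and Vaiter (2022) show that automatic differentiation of the heavy-ball method can diverge at one parameter value. Malézieux, Moreau and Kowalski (2021) report unstable gradients for unrolled Lasso solvers. Mehmood and Ochs (2024) give conditions under which the derivatives of FISTA converge as $t\to\infty$ on a fixed problem.

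Amplification alone does not yield Theorem 2.1, for two reasons. First, the data fluctuate at scale $n^{-1/2}$, so stretching a bounded trajectory produces typical derivatives of order at most $\sqrt n$, whereas order $n$ is needed to disturb $\hat r_t$. The dynamics must also fold. Second, the objective is not ours to design. Only $\Sigma$ and $b^*$ are free.

### 1.5. Notation

We write $\hat\Sigma=X^\top X/n$ and $u_+=\max(u,0)$. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$. They may depend on fixed parameters, including $L$, and are uniform in $t\le T$. We write $a\lesssim b$ if $a\le(\log n)^{O(1)}b$.

## 2. Main results

### 2.1. Memory matrix and assumptions

Let $J_{ts}$ and $D_{ts}$ be the Jacobians of $g_t$ with respect to $\hat b^s$ and $v^s$ along the trajectory. As in [BT, Section 2.2], they are chosen so that the chain rule holds almost everywhere. For (1.2), they are obtained from a Jacobian $P_t$ of the proximal map, with $\|P_t\|\le1$. For the Lasso, $P_t$ is diagonal with entries $\mathbb 1\{x_i^{t+1}\ne0\}$.

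For inputs $e^s\in\mathbb R^p$, the linearized iteration
$$\Delta^t=\sum_{s<t}\big[J_{ts}\Delta^s+D_{ts}(e^s-\hat\Sigma\Delta^s)\big]\tag{2.1}$$
has a solution of the form $\Delta^t=\sum_{s<t}R_{ts}e^s$. Put $R_{ts}=0$ for $s\ge t$. The memory matrix, weights and risk estimate of [BT] are
$$\hat A_{ts}=\operatorname{tr}(\hat\Sigma R_{ts}),\qquad W=(I-\hat A/n)^{-1},\qquad \hat r_t=\frac1n\Big\|\sum_{s\le t}W_{ts}F_s\Big\|^2 .$$
The row sum $\widehat{\rm df}_t=\sum_s\hat A_{ts}$ is the divergence of $y\mapsto X\hat b^t$, that is, Stein's estimate of the degrees of freedom. The confidence intervals of [BT] treat
$$\mathsf z_{jt}=\frac{\sqrt n\,\big(\hat b^t+\Sigma^{-1}\sum_sW_{ts}v^s-b^*\big)_j}{\sqrt{\hat r_t\,(\Sigma^{-1})_{jj}}}$$
as standard normal.

The following assumptions are those of [BT].

**Assumption 2.1.** Each $g_t$ is $\zeta$-Lipschitz and $g_t(0)=0$.

**Assumption 2.2.** The data follow the Gaussian model of Section 1 with $\sigma>0$ and $p\le\gamma n$. The condition number of $\Sigma$ is at most $\kappa$, and $1$ lies between its extreme eigenvalues.

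FISTA with $L\ge1$ satisfies Assumption 2.1 with $\zeta=4$.

### 2.2. Failure of the estimate for FISTA

**Theorem 2.1** (Proof in Appendix A). *Fix $\gamma>0$, $\kappa>1$, $\delta\in(0,1/2)$ and an integer $K\ge1$, and let*
$$T=(28K+29)\lceil\log n\rceil .$$
*There is $L_0$ such that the following holds for every fixed $L\ge L_0$ and every sequence $\lambda$ with $n^{-1/2+\delta}\le\lambda\le1/\log n$. For large $n$ there is a model satisfying Assumption 2.2, with*
$$p=\lfloor\gamma n\rfloor,\qquad\sigma=1,\qquad\operatorname{var}(y_1)=O(1),\qquad\|b^*\|_0=O(\log^2n),$$
*in which FISTA satisfies, with probability tending to one:*

(i) *$r_T\le2$, and $\|\hat b^t-\hat b^T\|=o(1)$ for $\log n\le t\le T$;*

(ii) *$\hat r_T\ge n^K$ and $|\widehat{\rm df}_T|\ge n^K$;*

(iii) *$|\mathsf z_{jT}|\ge n^\delta/2$ for at least $(\log n)^2/4$ coordinates $j$.*

For comparison with (iii), when $T$ is fixed, Corollary 2.5 of [BT] bounds the number of exceptional coordinates by any sequence tending to infinity.

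**Remark 2.1** (Step size). The failure is not caused by a conservative step. After changing the variance of one irrelevant feature, Theorem 2.1 and Corollary 2.2 hold with the step $1/\|\hat\Sigma\|$ used in [BT]. As there, the step is treated as a constant in the Jacobians. The condition number is then bounded but no longer close to one.

### 2.3. Failure of the oracle inequality for early stopping

For fixed $T$, Corollary 2.3 of [BT] shows that $\hat t\in\arg\min_{t\le T}\hat r_t$ has risk within $n^{-1/2+c}\operatorname{var}(y_1)$ of $\min_{t\le T}r_t$, with probability tending to one, for any $c\in(0,1/2)$.

**Corollary 2.2** (Proof in Appendix A). *In the models of Theorem 2.1 with $\lambda=1/\log n$,*
$$\min_{t\le T}r_t\to1\qquad\text{and}\qquad r_{\hat t}\to5/4\qquad\text{in probability}.$$
*Moreover $\mathbb P(\hat r_{\hat t}\le0.95)\to1$, so the reported risk is below the noise variance.*

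### 2.4. Matching upper bounds

**Theorem 2.3** (Proof in Appendix B). *Let Assumption 2.2 hold.*

(i) *Under Assumption 2.1, there is $C=C(\zeta,\gamma,\kappa)$ such that for all $t\le n$,*
$$\mathbb E|\hat r_t-r_t|\le C^t\operatorname{var}(y_1)/\sqrt n .$$

(ii) *Let $\gamma<1$, $n\ge n_0(\gamma)$ and $L\ge10\kappa$. Consider AGD, or (1.2) with $\beta_t\equiv0$ and any proper closed convex $\rho$ minimized at $0$. There is an event $\Omega$ with $\mathbb P(\Omega^c)\le2e^{-c(\gamma)n}$ such that*
$$\sup_{t\ge1}\ \mathbb E\big[|\hat r_t-r_t|\,\mathbb 1_\Omega\big]\le C(L,\gamma,\kappa)\operatorname{var}(y_1)/\sqrt n .$$

**Corollary 2.4.** *Fix $\zeta\ge4$, $\gamma>0$ and $\kappa>1$. Let $C^*(T)$ be the smallest constant for which (1.4) holds for all $n\ge T$ under Assumptions 2.1 and 2.2. Then $e^{T/40}\le C^*(T)\le C^T$ for large $T$. The lower bound persists if only FISTA is allowed.*

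*Proof.* The upper bound is Theorem 2.3(i). For the lower bound, apply Theorem 2.1 with $K=1$ and $n=\lfloor e^{\lfloor T/57\rfloor}\rfloor$. Its horizon is at most $T$, so $C^*(T)\ge cn^{3/2}\ge c'e^{T/38}$. ∎

## 3. The example

Let $\eta=1/L$, and let $\beta_t$ be given by (1.3). Call coordinate $i$ *open* at step $t$ if $x_i^{t+1}\neq0$, and *closed* otherwise. Put
$$t_0=\lceil\log n\rceil,\qquad t_k=t_0+4k,\qquad N=7(K+1)t_0,$$
so that $T=t_N$. The steps $t_k,\dots,t_k+3$ form *cycle* $k$.

### 3.1. A forced coordinate

Near the upper edge of the soft threshold, and for small $\eta$ and large $t$, one coordinate of FISTA behaves like
$$\xi_{t+1}=(2\xi_t-\xi_{t-1}+f_t+e_t)_+ .\tag{3.1}$$
Here $f_t$ is the force exerted by the other coordinates and $e_t$ is a small error. We will arrange that
$$f_t=-1\quad(t<t_0),\qquad(f_{t_k},f_{t_k+1},f_{t_k+2},f_{t_k+3})=(8,-12,7,-16).\tag{3.2}$$
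Without errors, a cycle sends the state $(\xi_{t_k-1},\xi_{t_k})=(u,0)$ to $(\Psi(u),0)$, where
$$\Psi(u)=u-1+4(2-u)_+ .$$
This is a skew tent map of $[0,7]$, with slopes $-3$ and $1$. Every orbit stays bounded and visits the steep branch regularly. The next lemma shows that this survives the errors.

**Lemma 3.1** (Proof in Appendix C). *Let $\xi_{t_0-1}=\xi_{t_0}=0$, and let (3.1)–(3.2) hold for $t\ge t_0$ with $|e_t|\le10^{-3}$. Then $0\le\xi_t\le9$. In every cycle the first and third steps are open and the fourth is closed. The second step is open in at least one of any seven consecutive cycles.*

### 3.2. Clocks

It remains to produce the undamped force (3.2) inside a convergent algorithm. We first describe coordinates that are always open. Define polynomials by $Q_0=Q_1=1$ and
$$Q_{t+1}(\mu)=(1-\mu)\big[Q_t(\mu)+\beta_t(Q_t(\mu)-Q_{t-1}(\mu))\big].\tag{3.3}$$

**Lemma 3.2** (Proof in Appendix C). *Let $0<\mu\le1/2$. Consider the scalar recursion*
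$$x^1=b^1=0,\qquad x^{t+1}=(1-\mu)b^t+e^t,\qquad b^{t+1}=x^{t+1}+\beta_t(x^{t+1}-x^t).$$

(i) *For an absolute constant $C$, $\ |x^t|+|b^t|\le C\mu^{-1/2}\sum_{s<t}(1-\mu/4)^{(t-s)/2}|e^s|$.*

(ii) *$|Q_t(\mu)|\le(1-\mu/4)^{(t-1)/2}$ for $t\ge1$, and $Q_t(\mu)<0$ for some $t$.*

(iii) *If $e^t\equiv\mu\alpha$ with $\alpha>0$, then $b^t=\alpha(1-Q_t(\mu))$ and $x^{t+1}\ge\mu\alpha$.*

A family of such coordinates can single out any one iteration.

**Lemma 3.3** (Proof in Appendix C). *Let $\theta\in(0,1]$ and $\epsilon>0$. For each sufficiently small $\eta$ and all large $T$, there are $m\le T$ numbers $\mu_i\in[\eta,(1+\theta)\eta]$ with the following property. For each $1\le j\le T$ there are coefficients with $\sum_{i=0}^m|c_{ji}|\le e^{\epsilon T}$ such that*
$$\phi_j(t)=c_{j0}+\sum_{i=1}^mc_{ji}\big(1-Q_t(\mu_i)\big)$$
*satisfies $\phi_j(j)=1$ and $\phi_j(t)\le-3$ for all other $t\in\{1,\dots,T\}$.*

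### 3.3. The covariance and the coefficient vector

Let $\tau=n^{-\delta/5}$. Apply Lemma 3.3 with $1+\theta<\kappa$ and $\epsilon=\delta/(280K+290)$, so that $\sum_i|c_{ji}|\le1/\tau$ and $|\phi_j|\le2/\tau$. Fix $t_*$ with $Q_{t_*}(\eta)<0$, and put $\alpha=-\lambda/Q_{t_*}(\eta)\ge\lambda$. Define
$$k_0=0,\qquad(1+\beta_j)k_j-\beta_jk_{j-1}=f_{j+1}+1 .\tag{3.4}$$
By induction, $|k_j|\le15$.

Let $S\subset\{1,\dots,p\}$ consist of the four groups below. The table also gives the diagonal of a symmetric matrix $G$ and a vector $d$, both indexed by $S$.

| Group | Size | Diagonal entry of $G$ | Entry of $d$ |
|---|---|---|---|
| signals | $q=\lceil(\log n)^2/4\rceil$ | $1-\eta$ | $\eta\alpha$ |
| clocks $i$ | $m$ | $1-\mu_i$ | $\mu_i\lambda$ |
| pulses $j$ | $T$ | $1-\eta$ | $\lambda\tau^2c_{j0}$ |
| core $o$ | $1$ | $1-\eta$ | $-\lambda\tau^3$ |

Up to symmetry, the only nonzero off-diagonal entries are
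$$G_{ji}=\tau^2c_{ji}\quad(\text{pulse }j,\text{ clock }i),\qquad G_{oj}=\tau k_j\quad(\text{core, pulse }j).$$
The model is
$$\Sigma=\Sigma_{SS}\oplus I_{S^c},\qquad\Sigma_{SS}=L(I-G),\qquad b_S^*=\Sigma_{SS}^{-1}(\lambda\mathbf 1+Ld),\qquad b^*_{S^c}=0 .\tag{3.5}$$

The diagonal of $\Sigma$ lies in $[1,1+\theta]$ and its off-diagonal part has norm $\lesssim\tau$. Hence Assumption 2.2 holds for large $n$. Each signal has $b_i^*=\lambda+\alpha$, and the rest of $b^*$ has norm $O(\lambda\sqrt T)=o(1)$. Thus $\operatorname{var}(y_1)=O(1)$.

The clocks make pulse $j$ open at step $j$ only, and the pulses exert the force (3.2) on the core. The three groups have amplitudes $\lambda$, $\lambda\tau^2$ and $\lambda\tau^3$, so the reaction of each group on the previous one is negligible. The signals shape the true risk curve.

## 4. Discussion

The horizon $T\asymp\log n$ is a real limit for the estimate $\hat r_t$, even for a standard algorithm on a well-conditioned convex problem. Convergence of the iterates does not protect an estimate built from their derivatives. When $p/n$ stays below one, the failure requires both momentum and thresholding.

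The lower bound concerns this estimate and not all estimates of $r_t$. In our example few coordinates are active, and the training error is consistent. The example is also finely tuned and requires large $L_0$ and $n$, so it does not conflict with the simulations in [BT]. We have not treated FISTA with $\Sigma=I$ or with $\lambda\asymp n^{-1/2}$, long runs of ISTA when $p\ge n$, or long runs with nonconvex penalties.

## Appendix A. Proofs of Theorem 2.1 and Corollary 2.2

Throughout, $\eta$ is a small constant, $n$ is large, and $c,C$ are absolute constants. To cover Remark 2.1, we let the algorithm use a possibly random step $\hat\eta$ in place of $\eta$.

Let $\mathcal E$ be the event on which the following are all at most $(\log n)/\sqrt n$ in absolute value:

- the entries of $\hat\Sigma-\Sigma$ and of $X^\top\varepsilon/n$;
- the numbers $\|\varepsilon\|^2/n-1$ and $\hat\eta-\eta$.

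For $\hat\eta=\eta$, Bernstein's inequality and a union bound give $\mathbb P(\mathcal E)\to1$. The rest of the argument is deterministic on $\mathcal E$. It uses two lemmas, proved in Sections A.1 and A.2.

**Lemma A.1** (Trajectory). *On $\mathcal E$, the following hold up to step $T$.*

(a) *Coordinates outside $S$ are always closed.*

(b) *Signals and clocks are always open, and $|\hat b_i^t-\alpha_i(1-Q_t(\mu_i))|\le\lambda\tau^{5/2}$. Here $\alpha_i=\lambda$ for a clock and $(\alpha_i,\mu_i)=(\alpha,\eta)$ for a signal.*

(c) *Pulse $j$ is open at step $j$ only, and $|x_j^{j+1}-\lambda\tau^2|\le\lambda\tau^3$.*

(d) *The core is closed before step $t_0$, and $\xi_t=x_o^t/(\lambda\tau^3)$ satisfies the hypotheses of Lemma 3.1.*

**Lemma A.2** (Weights). *On $\mathcal E$ there are numbers $m_0,\dots,m_{N-1}$, each within $0.01$ of $-3$ or of $1$, with a negative one among any seven consecutive ones, such that*
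$$\omega_k=\frac{3\eta}{2n}\,m_0\cdots m_{k-1}$$
*has the following properties. First, $|\omega_N|\ge\eta n^K$ and $|\widehat{\rm df}_T|\ge n|\omega_N|/2$. Second, let $w_s$ be vectors with $\|w_s\|=O(1)$ for all $s$, and $\|w_s-w_T\|=o(1)$ for $s\ge t_0$. Then $\|\sum_sW_{ts}w_s-w_t\|=o(1)$ for $t\le t_0$, and for $k\le N$,*
$$\Big\|\sum_sW_{t_ks}w_s-(1+\omega_k)w_T\Big\|\le C\eta|\omega_k|\,\|w_T\|+o(1+|\omega_k|).$$

*Proof of Theorem 2.1.* By Lemma A.1, the part of $\hat b^t$ outside the signals has norm $o(1)$. Each signal satisfies
$$b_i^*-\hat b_i^t=\lambda\big(1-Q_t(\eta)/Q_{t_*}(\eta)\big)+o(\lambda).$$
Hence
$$r_t=1+q\lambda^2\big(1-Q_t(\eta)/Q_{t_*}(\eta)\big)^2+o(1).\tag{A.1}$$
Since $q\lambda^2\le1/4+o(1)$ and $Q_t(\eta)=o(1)$ for $t\ge t_0$, claim (i) follows.

The iterates and $b^*$ are bounded and supported on $S$, and $|S|\lesssim1$. So on $\mathcal E$ we have $\|F_t\|^2/n=r_t+o(1)$ for all $t$, and $\|F_t-F_T\|^2/n=o(1)$ for $t\ge t_0$. Lemma A.2 with $w_s=F_s/\sqrt n$ gives
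$$\hat r_t=r_t+o(1)\quad(t\le t_0),\qquad\Big|\sqrt{\hat r_{t_k}/r_{t_k}}-|1+\omega_k|\Big|\le0.01(1+|\omega_k|).\tag{A.2}$$
Taking $k=N$ yields $\hat r_T\ge c\eta^2n^{2K}$. Together with $|\widehat{\rm df}_T|\ge\eta n^{K+1}/2$, this proves (ii).

For a signal $j$, the $j$th row of $\Sigma^{-1}$ is that of the identity, and $v_j^s=b_j^*-\hat b_j^s+o(\lambda)$. Lemma A.2 with $w_s=v_j^s/\lambda$ shows that the numerator of $\mathsf z_{jT}$ has absolute value at least $0.9\sqrt n\lambda|\omega_N|$. By (A.2) the denominator is at most $1.5|\omega_N|$. This proves (iii). ∎

*Proof of Corollary 2.2.* Now $q\lambda^2\to1/4$. By (A.1), $r_{t_*}\to1$, and $r_t=5/4+o(1)$ for $t\ge t_0$.

The first negative $\omega_k$ has $k\le7$ and is $o(1)$. The last one has $k\ge N-7$ and tends to $-\infty$. The ratio of a negative term to the previous negative term is at most $3.01^2\cdot1.01^6<10$. Hence some $\omega_k$ lies in $[-1.6,-0.16]$.

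For this $k$, (A.2) gives $\hat r_{t_k}\le0.866^2(5/4+o(1))\le0.95$. On the other hand, $\hat r_t\ge1-o(1)$ for $t\le t_0$. Thus $\hat t>t_0$, and $r_{\hat t}\to5/4$. ∎

*Proof of Remark 2.1.* Take $L>\kappa(1+\sqrt\gamma)^2$, and give one feature outside $S$ the variance $\ell$. Then $\mathbb E\|X\|$ is continuous in $\ell$. It is below $\sqrt{nL}$ at $\ell=1$ and above it at $\ell=2L$. Choose $\ell$ so that equality holds.

Gaussian concentration gives $\|X\|=\sqrt{nL}+O_P(1)$. Hence $\mathbb P(\mathcal E)\to1$ for $\hat\eta=1/\|\hat\Sigma\|$. The argument on $\mathcal E$ does not use the variances outside $S$. ∎

### A.1. Proof of Lemma A.1

We use induction on the step $t$. Assume the claims for all earlier steps and for the iterates that these produce. Then $\hat b^s$ is supported on $S$, with entries $O(\lambda)$, for $s\le t$. Therefore
$$\|v^s-\Sigma(b^*-\hat b^s)\|_\infty\lesssim n^{-1/2}\le\lambda\tau^5 .$$
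In particular $|v_i^t|<\lambda$ outside $S$, which gives (a).

On $S$, put $z^s=\hat b^s+\hat\eta(v^s-\lambda\mathbf 1)$. By (3.5),
$$\|z^s-G\hat b^s-d\|_\infty\le\lambda\tau^4 .\tag{A.3}$$
Soft thresholding gives $x_i^{t+1}=(z_i^t)_+$ whenever $z_i^t\ge-\eta\lambda$. The estimates below verify this last condition for every $i\in S$.

*Signals and clocks.* The pulses are $O(\lambda\tau^2)$ and their couplings to the clocks are at most $\tau$. By (A.3),
$$z_i^s=(1-\mu_i)\hat b_i^s+\mu_i\alpha_i+e^s,\qquad|e^s|\lesssim\lambda\tau^3\qquad(s\le t).$$
By Lemma 3.2(i), $z_i^t$ is within $\lambda\tau^{5/2}$ of the value it would have without the errors. By Lemma 3.2(iii), that value is at least $\eta\lambda$. So the coordinate is open, and the same lemma gives the bound on $\hat b_i^{t+1}$.

*Pulses.* By (A.3),
$$z_j^t=(1-\eta)\hat b_j^t+\lambda\tau^2\phi_j(t)+e,\qquad|e|\le\lambda\tau^3 .$$
Indeed, the errors of the clocks contribute at most $\lambda\tau^{7/2}$, and the core contributes $O(\lambda\tau^4)$. If $t=j$, then $\hat b_j^t=0$ and $\phi_j(t)=1$, which gives the stated value of $x_j^{j+1}$. If $t\ne j$, then $|\hat b_j^t|\le2.1\lambda\tau^2$ and $-2/\tau\le\phi_j(t)\le-3$. So $-3\lambda\tau\le z_j^t<0$, and the pulse is closed.

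*Core.* At time $t$, only pulses $t-1$ and $t-2$ can be nonzero. Up to $O(\lambda\tau^3)$, their values are $(1+\beta_{t-1})\lambda\tau^2$ and $-\beta_{t-1}\lambda\tau^2$. By (3.4) and (A.3),
$$\frac{z_o^t}{\lambda\tau^3}=(1-\eta)\big[\xi_t+\beta_{t-1}(\xi_t-\xi_{t-1})\big]+f_t+O(\tau).$$
For $t<t_0$ this equals $-1+O(\tau)$. For $t\ge t_0$, Lemma 3.1 applied to the earlier steps gives $\xi_t,\xi_{t-1}\in[0,9]$. Hence $|z_o^t|=O(\lambda\tau^3)$, and (3.1) holds with $|e_t|\le18\eta+o(1)\le10^{-3}$. ∎

### A.2. Proof of Lemma A.2

*Step 1: the core in isolation.* Let $P_{t,o}\in\{0,1\}$ indicate that the core is open at step $t$. Starting from zero, consider
$$\dot x^{t+1}=P_{t,o}\big((1-\eta)\dot b^t+e^t\big),\qquad\dot b^{t+1}=\dot x^{t+1}+\beta_t(\dot x^{t+1}-\dot x^t).$$
Write its solution as $\dot b^t=\sum_{s<t}\Gamma_{ts}e^s$. Then $\Gamma_{ts}=0$ for $s<t_0$.

By Lemma 3.1, $\dot x^{t_k}=0$. The state at the start of cycle $k$ is therefore the single number $\dot u_k=\dot x^{t_k-1}$, with $\dot u_0=0$. If $\eta$ were $0$ and the $\beta_t$ were $1$, three substitutions would give
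$$\dot u_{k+1}=\begin{cases}-3\dot u_k+3e^{t_k}+2e^{t_k+1}+e^{t_k+2}&\text{if the second step is open},\\ \dot u_k-e^{t_k}+e^{t_k+2}&\text{otherwise}.\end{cases}\tag{A.4}$$
For $t\ge t_0-1$ we have $1-\beta_t\le\eta$, so the true coefficients are within $C\eta$ of these. Let $m_k$ be the true coefficient of $\dot u_k$, and put $\Pi_k=m_0\cdots m_{k-1}$.

By Lemma 3.1, the $m_k$ have the stated properties. Since $2.99\cdot0.99^6>2.8>\exp(1)$, we get $|\Pi_{k+7}|\ge\exp(1)|\Pi_k|$. In particular $|\Pi_N|\ge n^{K+1}$, which gives the bound on $\omega_N$.

Put $\Lambda_t=|\Pi_k|$ for $t_k\le t<t_{k+1}$, and $\Lambda_t=1$ for $t<t_0$. Then, for $s\le t$,
$$\Lambda_t\ge c\Lambda_s,\qquad\sum_{s\ge t_0}\Lambda_s^{-1}\le C,\qquad|\Gamma_{ts}|\le C\frac{\Lambda_t}{\Lambda_s},\qquad\sum_s|\Gamma_{ts}|\le C\Lambda_t .\tag{A.5}$$

We also need to exclude cancellation in $\sum_s\Gamma_{ts}$. Take $e^s\equiv1$. Both maps in (A.4) then fix $3/2$, so
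$$\big|(\dot u_{k+1}-\tfrac32)-m_k(\dot u_k-\tfrac32)\big|\le C\eta .$$
Divide by $|\Pi_{k+1}|$ and sum over $k$ to get $|(\dot u_k-\frac32)/\Pi_k+\frac32|\le C\eta$. Since $\dot b^{t_k}=-\beta_{t_k-1}\dot u_k$,
$$\Big|\sum_s\Gamma_{t_ks}-\tfrac32\Pi_k\Big|\le C\eta|\Pi_k|+C.\tag{A.6}$$

*Step 2: the full system.* Put $\Phi_{ts}=R_{ts}/\hat\eta$. This is the response of
$$\dot x^{t+1}=P_t\big((I-\hat\eta\hat\Sigma)\dot b^t+e^t\big),$$
with the same momentum step as above. By Lemma A.1(a), its rows and columns outside $S$ vanish, so we restrict to $S$.

Let $H=\hat\eta\hat\Sigma_{SS}$, and let $H^0$ be the diagonal part of $I-G$. Then $\|H-H^0\|\lesssim\tau$. Let $\Phi^0$ be the response with $H^0$ in place of $H$ and the same matrices $P_t$. Each $\Phi^0_{ts}$ is diagonal, with core entry $\Gamma_{ts}$. Its other entries are $O(1)$: for signals and clocks by Lemma 3.2(i), and for pulses because they are open only once.

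For block lower triangular matrices, define the submultiplicative norm
$$\|B\|_\Lambda=\max_{t\le T}\sum_{s\le t}\|B_{ts}\|\,\Lambda_s/\Lambda_t .$$
By (A.5), $\|\Phi^0\|_\Lambda=O(T)$. Treating $(H^0-H)\dot b^t$ as an additional input gives
$$\Phi=\Phi^0+\Phi^0\big(I_T\otimes(H^0-H)\big)\Phi .$$
Hence $\|\Phi-\Phi^0\|_\Lambda\lesssim\tau$.

Now $\hat A_{ts}=\operatorname{tr}(H\Phi_{ts})$, while $\operatorname{tr}(H^0\Phi^0_{ts})=\eta\Gamma_{ts}+O(|S|)$. In particular $\|\hat A\|_\Lambda\lesssim1$, and the Neumann series gives $\|n(W-I)-\hat A\|_\Lambda\lesssim1/n$. Since $\Lambda_s\ge c$, we conclude that
$$\sum_s|\hat A_{ts}-\eta\Gamma_{ts}|+\sum_s\big|n(W-I)_{ts}-\eta\Gamma_{ts}\big|\lesssim1+\tau\Lambda_t .$$
With (A.6), this gives the bound on $\widehat{\rm df}_T$. It also gives
$$\Big\|\sum_sW_{ts}w_s-w_t-\frac\eta n\sum_{t_0\le s<t}\Gamma_{ts}w_s\Big\|=o(1+\Lambda_t/n).$$
For $t\le t_0$ the last sum is empty. For $t=t_k$, (A.5) allows us to replace $w_t$, and each $w_s$ in the last sum, by $w_T$ with an error of the same order. Then (A.6) and $\Lambda_{t_k}/n=O(|\omega_k|)$ finish the proof. ∎

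## Appendix B. Proof of Theorem 2.3

We follow the Stein argument of [BT, Appendix F], applied entry by entry. The new step is Lemma B.2, which controls the two inverse matrices in that argument.

By rescaling, assume $\operatorname{var}(y_1)=1$. The matrix $Z=[X\Sigma^{-1/2},\varepsilon/\sigma]$ has independent standard normal entries. Put
$$h_t=\big(\Sigma^{1/2}(b^*-\hat b^t),\sigma\big)\in\mathbb R^{p+1},\qquad\widetilde W=I+\big[\operatorname{tr}(\Sigma R_{ts})/n\big]_{t,s}.$$
Then $F_t=Zh_t$ and $r_t=\|h_t\|^2$.

**Proposition B.1.** *Let $\Omega\subset\mathbb R^{n\times(p+1)}$ be open, let $M\ge1$, and let $\nu_0,\dots,\nu_{t-1}$ be deterministic with sum at most $M$. Suppose that for almost every $Z$ within Frobenius distance $1$ of $\Omega$, and all $u\le s\le t$,*
$$\|Z\|\le M\sqrt n,\qquad\|h_s\|\le M,\qquad\max\big\{\|R_{su}\|,|W_{su}|,|(\widetilde W^{-1})_{su}|\big\}\le\nu_{s-u}.$$
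*Then $\mathbb E[|\hat r_t-r_t|\mathbb 1_\Omega]\le C(\gamma,\kappa)M^{C_0}/\sqrt n$, where $C_0$ is absolute.*

For a linear operator $\mathcal H$ on $\mathbb R^{p\times p}$, let $R^{\mathcal H}_{ts}$ be the response of (2.1) when $\Delta^s$ and $e^s$ are matrices and $\hat\Sigma$ is replaced by $\mathcal H$. Norms of such operators are induced by the Frobenius norm.

**Lemma B.2.** *For a positive semidefinite $U$, let $\mathcal H\Delta=\hat\Sigma\Delta\pm n^{-1}\langle U^{1/2},\Delta\rangle U^{1/2}$. For $t>s$, the $(t,s)$ entry of $\big(I\pm[\operatorname{tr}(UR_{ts})/n]_{t,s}\big)^{-1}$ is at most $\|R^{\mathcal H}_{ts}\|\operatorname{tr}(U)/n$ in absolute value.*

The lemma applies to $W$ with $U=\hat\Sigma$ and the minus sign, and to $\widetilde W^{-1}$ with $U=\Sigma$ and the plus sign. The choice $U=0$ gives $\|R^{\mathcal H}_{ts}\|=\|R_{ts}\|$. Below, $\mathcal H$ is any of these three operators.

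*Proof of Theorem 2.3(i).* Let $\Xi=1+\|Z\|^2/n$, and let $C$ depend on $(\zeta,\gamma,\kappa)$. Induction in (2.1) gives
$$\|R^{\mathcal H}_{ts}\|\le\zeta\big(1+\zeta+\zeta\|\mathcal H\|\big)^{t-s-1}\le(C\Xi)^{t-s}.$$
Induction in (1.1) likewise gives $\|h_t\|\le(C\Xi)^t$. So Proposition B.1 applies on $\Omega=\{\|Z\|<(3+\sqrt\gamma)\sqrt n\}$ with $M=C^t$.

Everywhere, the same bounds give $\hat r_t+r_t\le(C\Xi)^{Ct}$. By Davidson and Szarek (2001, Theorem II.13),
$$\mathbb P\big(\|Z\|\ge\sqrt n+\sqrt{p+1}+x\big)\le e^{-x^2/2}.$$
Hence $\mathbb P(\Omega^c)\le e^{-n/2}$, and $\mathbb E(\hat r_t+r_t)^2\le C^t$ for $t\le n$ after enlarging $C$. By Cauchy–Schwarz, $\Omega^c$ contributes at most $C^te^{-n/4}$. ∎

*Proof of Theorem 2.3(ii).* Let $\Omega$ be the event that all singular values of $Z/\sqrt n$ differ from $1$ by less than $(1+\sqrt\gamma)/2$. The same theorem of Davidson and Szarek, which also bounds the smallest singular value, gives $\mathbb P(\Omega^c)\le2e^{-c(\gamma)n}$.

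Within distance $1$ of $\Omega$, the spectrum of $\hat\Sigma$ lies in $[c(\gamma)/\kappa,4\kappa]$. Each $\mathcal H$ is then self-adjoint with norm at most $5\kappa$. For the operator with the minus sign, Cauchy–Schwarz gives
$$\langle\Delta,\mathcal H\Delta\rangle=\|\hat\Sigma^{1/2}\Delta\|_F^2-\tfrac1n\big(\operatorname{tr}\hat\Sigma^{1/2}\Delta\big)^2\ge(1-\gamma)\|\hat\Sigma^{1/2}\Delta\|_F^2 .$$
Thus in all three cases the spectrum of $\mathcal H/L$ lies in $[\mu,1/2]$, for some $\mu=\mu(L,\gamma,\kappa)>0$.

Without momentum, the linearized iteration is
$$\Delta^{t+1}=P_t\big((I-\mathcal H/L)\Delta^t+e^t/L\big),$$
which contracts by the factor $1-\mu$. For AGD, diagonalize $\mathcal H$ and apply Lemma 3.2(i). In both cases $\|R^{\mathcal H}_{ts}\|$ decays geometrically in $t-s$.

The same two arguments bound the iterates, because $\|X^\top y/n\|\le4\sqrt\kappa$ and the proximal map is nonexpansive and fixes $0$. Proposition B.1 therefore applies with $M$ independent of $t$. ∎

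### B.1. Proof of Proposition B.1

Let $z_i$ be the rows of $Z$. Write $\partial_{ij}=\partial/\partial Z_{ij}$ and
$$\|f\|_\partial^2=\sum_{i,j}\|\partial_{ij}f\|^2,\qquad\mathsf D(h)_i=z_i^\top h-\sum_j\partial_{ij}h_j .$$
We use two known inequalities. Let $f\in\mathbb R^n$ and $h,h'\in\mathbb R^{p+1}$ be locally Lipschitz functions of $Z$, each bounded by $1$ in both $\|\cdot\|$ and $\|\cdot\|_\partial$. Then, for an absolute constant $C$,
$$\mathbb E\Big|f^\top Zh-\sum_{i,j}\partial_{ij}(f_ih_j)\Big|\le C,\qquad\mathbb E\big|n\,h^\top h'-\mathsf D(h)^\top\mathsf D(h')\big|\le C\sqrt n .\tag{B.1}$$
These are special cases of Tan, Romon and Bellec (2022, Lemma E.10) and of [BT, Lemma F.5].

Let $B_{su}=\Sigma^{1/2}R_{su}\Sigma^{1/2}\oplus0$, and let $\mathbf e_j$ be the standard basis vectors. Since $v^u=\Sigma^{1/2}[I_p,0]Z^\top Zh_u/n$, the chain rule gives
$$\partial_{ij}h_s=-\frac1n\sum_uB_{su}\big(F_{ui}\mathbf e_j+h_{uj}z_i\big).$$
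Summing over one index at a time,
$$\mathsf D(h_s)=\sum_u\widetilde W_{su}F_u+\frac1n\sum_uZB_{su}^\top h_u,$$
$$\Big(\sum_i\partial_{ij}F_{si}\Big)_j=n\sum_u(W^{-1})_{su}h_u-\frac1n\sum_uB_{su}^\top Z^\top F_u .$$

Let $\bar M$ denote quantities of the form $C(\gamma,\kappa)M^{C_0}$. Within distance $1$ of $\Omega$, the last terms of these two displays have norms at most $\bar M/\sqrt n$ and $\bar M$. On the same set,
$$\|h_s\|_\partial\le\frac1n\sum_u\|B_{su}\|\big(\sqrt{p+1}\,\|F_u\|+\|Z\|_F\|h_u\|\big)\le\bar M,$$
$$\|F_s\|_\partial\le\sqrt n\|h_s\|+\|Z\|\,\|h_s\|_\partial\le\bar M\sqrt n .$$

Define the $t\times t$ matrices $\mathsf G=[F_s^\top F_u/n]$ and $\mathsf R=[h_s^\top h_u]$, and put
$$E_1=\mathsf G\widetilde W^\top-W^{-1}\mathsf R,\qquad E_2=\widetilde W\mathsf G\widetilde W^\top-\mathsf R .$$
Let $\chi=(1-\operatorname{dist}_F(Z,\Omega))_+$. Apply (B.1) to $\chi F_s/\sqrt n$, $\chi h_s$ and $\chi h_u$, each divided by $\bar M$, and restrict the expectations to $\Omega$. There $\chi=1$ and $\nabla\chi=0$. So every entry of $E_1\mathbb 1_\Omega$ and $E_2\mathbb 1_\Omega$ has $L^1$ norm at most $\bar M/\sqrt n$.

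Direct expansion gives
$$W\mathsf GW^\top-\mathsf R=(WE_1)^\top+(WE_1-E_2)(W\widetilde W^{-1})^\top .$$
The $(t,t)$ entry on the left is $\hat r_t-r_t$. On the right, bound the entries of $W$ and $\widetilde W^{-1}$ by the deterministic numbers $\nu_{s-u}$, and take expectations. ∎

### B.2. Proof of Lemma B.2

Given scalars $w_t$, let $w'$ solve $w'_t\pm\sum_s\operatorname{tr}(UR_{ts})w'_s/n=w_t$. Put $\Delta^t=\sum_sR_{ts}U^{1/2}w'_s$. Then
$$w'_t=w_t\mp\langle U^{1/2},\Delta^t\rangle/n,$$
and $\Delta$ solves (2.1) with inputs $U^{1/2}w'_s$. Since
$$U^{1/2}w'_s-\hat\Sigma\Delta^s=U^{1/2}w_s-\mathcal H\Delta^s,$$
we also have $\Delta^t=\sum_sR^{\mathcal H}_{ts}(U^{1/2})\,w_s$. The entry in question is therefore $\mp\langle U^{1/2},R^{\mathcal H}_{ts}(U^{1/2})\rangle/n$. ∎

## Appendix C. Proofs of supporting lemmas

*Proof of Lemma 3.1.* Suppose that $(\xi_{t_k-1},\xi_{t_k})=(u,0)$ with $0\le u\le7.1$. This holds for $k=0$. Up to errors of at most $0.001$, $0.003$ and $0.008$, the next three values are
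$$8-u,\qquad2(2-u)_+,\qquad\Psi(u).$$
Since $1\le\Psi\le7$ on $[0,7.1]$, the first and third values are positive, and the third, $u'$, is at most $7.01$. At the fourth step the argument of the positive part is at most $2u'-16+0.001<0$. The induction therefore continues.

If the second step is closed, then $u\ge1.99$ and $u'\le u-0.99$. After six such cycles the state is at most $7.1-5.94<1.99$. So the second step of the next cycle is open. ∎

*Proof of Lemma 3.2.* Consider one step without input, from position $x$ with last increment $w$. It gives $b=x+\beta w$ and $x'=(1-\mu)b$, with $\beta\in[0,1]$. Put $E=\mu x^2+w^2$ and $E'=\mu x'^2+(x'-x)^2$. Expanding,
$$E-E'=\big(1-(1-\mu)\beta^2\big)w^2+(1-\mu)\mu^2b^2\ge\frac\mu2(w^2+\mu b^2)\ge\frac\mu4E,$$
where the last inequality uses $x^2\le2b^2+2w^2$.

A single input $e^s$ creates a state with $E=(1+\mu)(e^s)^2$, and $|x|+|b|\le3\sqrt{E/\mu}$. Linearity gives (i). The recursion (3.3) has the same form and starts from $E=\mu$, which gives the bound in (ii). For (iii), induction using $\beta_1=0$ gives $b^t=\alpha(1-Q_t)$ and $x^{t+1}=\alpha(1-(1-\mu)Q_t)\ge\mu\alpha$.

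Finally, suppose that no $Q_t$ is negative. A first zero would be followed by a negative value, so all are positive. With $g=1-\mu$, the ratios $\pi_t=Q_{t+1}/Q_t$ satisfy
$$\pi_t=g(1+\beta_t)-\frac{g\beta_t}{\pi_{t-1}}\le\pi_{t-1}+g(1+\beta_t)-2\sqrt{g\beta_t}.$$
The increment on the right tends to $2g-2\sqrt g<0$. This contradicts $\pi_t>0$. ∎

*Proof of Lemma 3.3.* We first separate the iterations using two Taylor coefficients of $Q_t$ at zero. We then recover these coefficients from values of $Q_t$ on $[\eta,(1+\theta)\eta]$.

*Step 1: points in convex position.* Write $Q_t(\mu)=1-U_t\mu+V_t\mu^2+\cdots$. For $t\ge1$, put
$$l_t=U_{t+1}-U_t,\qquad\psi_t=(V_{t+1}-V_t)/l_t .$$
Comparing coefficients in (3.3) gives $l_1=1$, $\psi_1=0$, and for $t\ge2$,
$$l_t=1+\beta_tl_{t-1}\in[1,t],\qquad l_t\psi_t=(l_t-1)\psi_{t-1}+U_{t+1}-1 .$$
By induction $\psi_t\le U_{t+1}-1$. Consequently
$$l_t(\psi_t-\psi_{t-1})=U_{t+1}-1-\psi_{t-1}\ge l_t .$$
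So the slopes $\psi_t$ increase by at least $1$ at each step, and $0\le\psi_t\le T^2$ for $t\le T$.

The sequence $\ell_j(t)=V_t-(\psi_j-\frac12)U_t$ has increments $l_t(\psi_t-\psi_j+\frac12)$. These are at most $-\frac12$ for $t<j$ and at least $\frac12$ for $t\ge j$. Hence
$$\ell_j(t)\ge\ell_j(j)+\tfrac12\qquad(t\ne j).\tag{C.1}$$

*Step 2: growth in the complex plane.* For $|\mu|\le R\le1$, put $A_t=|Q_t|$ and $B_t=|Q_t-Q_{t-1}|/\sqrt R$. By (3.3),
$$B_{t+1}\le B_t+\sqrt R(A_t+B_t),\qquad A_{t+1}\le A_t+\sqrt RB_{t+1}.$$
So $A_t+B_t$ grows by a factor of at most $(1+\sqrt R)^2$ per step, and $|Q_t(\mu)|\le e^{2\sqrt Rt}$.

*Step 3: extrapolation.* Take $\eta\le1/100$ with $10\sqrt\eta\log(6e/\theta)\le\epsilon$. Let $M=\lceil9\sqrt\eta T\rceil$ and $m=M+1$. Let $I_t$ be the polynomial of degree at most $M$ that interpolates $Q_t$ at the points
$$\mu_i=\eta\big(1+\theta(i-1)/M\big),\qquad i=1,\dots,m.$$
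For $|z|\le\eta$, Hermite's remainder formula reads
$$Q_t(z)-I_t(z)=\frac1{2\pi\mathrm i}\oint_{|w|=16\eta}\ \prod_{i=1}^m\frac{z-\mu_i}{w-\mu_i}\ \frac{Q_t(w)}{w-z}\,dw .$$
Each factor in the product has modulus at most $3/14$. By Step 2, for $t\le T$,
$$|Q_t(z)-I_t(z)|\le(3/14)^Me^{8\sqrt\eta T}\le e^{-\sqrt\eta T}.$$
On the same disc, the moduli of the Lagrange basis polynomials sum to at most
$$\sum_{i=0}^M\frac{(3\eta)^M}{(\theta\eta/M)^M\,i!\,(M-i)!}\le(6e/\theta)^M .$$

Define $\tilde\ell_j(t)$ by replacing $U_t$ and $V_t$ in $\ell_j(t)$ with the corresponding Taylor coefficients of $I_t$. By Cauchy's estimates, $|\tilde\ell_j-\ell_j|\le2T^2\eta^{-2}e^{-\sqrt\eta T}$, which is at most $1/8$ for large $T$. Moreover, $\tilde\ell_j(t)$ is a linear combination of the values $Q_t(\mu_i)$. Its coefficients do not depend on $t$, and their absolute values sum to at most $2T^2\eta^{-2}(6e/\theta)^M$.

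Put $\phi_j(t)=1-16\big(\tilde\ell_j(t)-\tilde\ell_j(j)\big)$. Then $\phi_j(j)=1$, and (C.1) gives $\phi_j(t)\le-3$ for $t\neq j$. Since $|Q_j(\mu_i)|\le1$, the coefficients of $\phi_j$ satisfy
$$\sum_{i=0}^m|c_{ji}|\le CT^2\eta^{-2}(6e/\theta)^M\le e^{\epsilon T}$$
for large $T$. ∎
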